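# A Short Proof of the Convergence Rate for Density Estimation from Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail and Atiya estimate a density by differentiating the smoothest distribution function that approximately interpolates the sample distribution function. Their main theorem bounds the squared error by an explicit quantity, of order $(N^{-1}\log\log N)^{1-1/K}$ for a fixed tolerance factor, when the true distribution function has $K$ bounded derivatives. We give a short, self-contained proof that needs neither the law of the iterated logarithm nor a chain of inequalities between successive derivatives. A geometric series, a convolution and a binomial estimate give one tail inequality for the uniform error. The theorem follows from it with the original constants, both in expectation and with probability 1.

## 1 Introduction

Suppose that $N$ points are sampled independently from a distribution function $G$ with density $G'$. Let $D=\{x_1\le\dots\le x_N\}$ be the ordered sample, and let

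$$G_N(x)=\frac1N\,\#\{i:x_i\le x\}.$$

Magdon-Ismail and Atiya [6] (see also [7]) consider the distribution functions that pass within a tolerance $\tau$ of every point $(x_i,\,i/(N+1))$. They select one, $H$, whose $K$th derivative is nearly as small as possible, and estimate $G'$ by $H'$. Their main result [6, Theorem 3.11] bounds the error of this estimate.

Our proof of that result starts from the fact that a derivative depends only on short increments. It is therefore unnecessary to know how large $G_N-G$ is, which is a delicate question. We only need its short increments to be small compared with $\tau$. This holds with a power of $N$ to spare, so a union bound suffices.

Section 2 compares the argument with earlier work. Section 3 contains the definitions, three lemmas and the theorem.

## 2 Discussion of Results

The only earlier proof we know is that of [6]. It uses the Chung–Smirnov law of the iterated logarithm [3] to bound $G_N-G$ and to show that $G$ eventually meets the interpolation constraints. It then passes from $H-G$ to $H'-G'$ by an inequality of Landau–Kolmogorov type [5, 4], proved by induction.

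That argument gives the bound with probability 1 when the tolerance factor $\nu(N)$, defined below, satisfies $\liminf\nu(N)>1$. The stated theorem asks for more. It allows any $\nu(N)>1$, and it bounds an expectation. The expectation is deduced in [6] from a bound that holds eventually with probability 1, and this inference is not valid in general. For example, if $U$ is uniform on $[0,1]$, then $N^2\mathbf 1\{U<1/N\}$ is eventually zero but has mean $N$.

We prove the whole statement by making three replacements.

- The law of the iterated logarithm is replaced by a union bound over binomial variables.
- The induction on derivatives is replaced by a finite geometric series.
- The limiting argument for the admissibility of $G$ is replaced by a formula for an admissible function.

Nothing is quoted beyond calculus, Markov's inequality and the first Borel–Cantelli lemma, and the expectation needs no separate argument.

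The individual tools are classical. Lemma 3.2 is an additive Landau–Kolmogorov inequality. Its proof applies a Steklov average repeatedly to the residual, as in Tukey's "twicing" [12]. Smoothing on the scale $u=G(x)$, as in Lemma 3.3, is the idea behind the transformation estimators of Ruppert and Cline [9]. The use of local oscillations in density estimation follows Stute [11], whose estimates are much finer than Lemma 3.4. The binomial bound is a form of Bennett's inequality [2]. Our contribution is to combine these tools into a proof for the estimator of [6].

The estimator itself is related to the regularization approach of Vapnik and Stefanyuk [13] and to the discrepancy principle studied by Mildenberger [8]. Adell, Alcalá and Sangüesa [1] have recently used Steklov averages to obtain confidence bands for derivatives of $G$. The results of [1, 8] concern kernel estimators.

## 3 Results

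Let $\mathcal G$ be the set of continuously differentiable distribution functions on $\mathbf R$. We write $\langle\cdot\rangle_D$ for expectation over the data, and

$$\|f\|=\sup_x|f(x)|,\qquad \|f\|_F^2=\int f(x)^2F'(x)\,dx\quad(F\in\mathcal G).$$

Since $\|f\|_F\le\|f\|$ for every $F$, it is enough to bound the uniform error.

Fix $K\ge2$, $\epsilon>0$ and $G\in\mathcal G$ with $A_j=\|G^{(j)}\|<\infty$ for $j\le K$. Put $M=2A_K+\epsilon$. Constants denoted by $C$ or $c$, with or without a subscript, are positive and depend only on $K,\epsilon,A_1,\dots,A_K$.

**Definition 3.1** *A function $H\in\mathcal G$ is* admissible *for the tolerance $\tau>0$ if*

$$\left|H(x_i)-\frac{i}{N+1}\right|\le\tau\qquad(i=1,\dots,N).$$

*Let $B$ be the infimum of $\|H^{(K)}\|$ over the admissible, $K$ times differentiable functions. A* smoothest interpolator *is any such function with $\|H^{(K)}\|\le B+\epsilon$.*

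The setting of [6] is

$$\tau=\nu(N)\sqrt{\frac{\log\log N}{2N}},\qquad \nu(N)>1. \tag{1}$$

The interpolator may be selected from the data in any measurable way.

The points $u_i=G(x_i)$ form an ordered uniform sample. With probability 1 they are distinct, lie in $(0,1)$, and avoid the countably many levels at which $G$ is constant on an interval. We assume this throughout. Define

$$W(u)=\frac1N\,\#\{i:u_i\le u\}-u\qquad(0\le u\le1).$$

Since $W(0)=W(1)=0$, we can extend $W$ to $\mathbf R$ with period 1. Then

$$G_N=G+W\circ G,\qquad u+W(u)\ \text{ is nondecreasing on }\mathbf R. \tag{2}$$

The data enter our estimates only through

$$\omega(h)=\sup_{|u-v|\le h}|W(u)-W(v)|.$$

### 3.1 Three Lemmas

The first lemma bounds a derivative by an increment.

**Lemma 3.2** *If $S$ has a bounded $K$th derivative on $\mathbf R$, then for every $h>0$,*

$$h\|S'\|\le(2^{K-1}-1)\,\|S(\cdot+h)-S\|+\tfrac12h^K\|S^{(K)}\|. \tag{3}$$

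PROOF: Let $Tf(x)=h^{-1}\int_0^hf(x+s)\,ds$ and $R=I-T$. The operator $R$ commutes with differentiation, and it satisfies $\|Rf\|\le2\|f\|$ and $\|Rf\|\le\frac h2\|f'\|$. Summing a geometric series gives

$$S'=(I+R+\dots+R^{K-2})\,TS'+R^{K-1}S'.$$

The first term has norm at most $(2^{K-1}-1)\|TS'\|$, and the second at most $(h/2)^{K-1}\|S^{(K)}\|$. Finally, $hTS'=S(\cdot+h)-S$. ■

The second lemma is also deterministic. It bounds the estimation error in terms of $\omega$.

**Lemma 3.3** *Let $H$ be a smoothest interpolator with tolerance $\tau\le1$. Suppose that $h>0$, $Mh^K\le2\tau$ and $\omega(h)\le t$, where $1/N\le t\le\tau/3$. Then*

$$h\,\|H'-G'\|\le(2^K-1)\,\tau+C_0t. \tag{4}$$

PROOF: We bound the two terms of (3) for $S=H-G$.

Put $x_0=-\infty$ and $x_{N+1}=\infty$. For $x_i\le x<x_{i+1}$ we have $G_N(x)=i/N$, while monotonicity gives $\frac i{N+1}-\tau\le H(x)\le\frac{i+1}{N+1}+\tau$. Hence $\|H-G_N\|\le\tau+1/N$. By (2), $S=(H-G_N)+W\circ G$, so

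$$\|S(\cdot+h)-S\|\le2\tau+\frac2N+\omega(A_1h)\le2\tau+(2+\lceil A_1\rceil)\,t. \tag{5}$$

To bound $S^{(K)}$ we exhibit an admissible function. Fix a $C^\infty$ probability density $\phi$ on $\mathbf R$ supported in $[0,1]$, and set

$$V(u)=\int\big[W(u+hs)-W(hs)\big]\phi(s)\,ds,\qquad \tilde H=G+V\circ G.$$

The function $V$ is smooth, $V(0)=V(1)=0$, and $u+V(u)$ is nondecreasing by (2). Thus $\tilde H\in\mathcal G$. Also $\|\tilde H-G_N\|\le\|V-W\|\le2t$. Since $2t+1/N\le\tau$, the function $\tilde H$ is admissible.

For $1\le j\le K$ we have $\int\phi^{(j)}=0$, and therefore

$$h^j|V^{(j)}(u)|=\left|\int\big[W(u+hs)-W(u)\big]\phi^{(j)}(s)\,ds\right|\le Ct.$$

By the chain rule, $(V\circ G)^{(K)}$ is a sum of the functions $V^{(j)}\circ G$, $1\le j\le K$, multiplied by fixed polynomials in $G',\dots,G^{(K)}$. As $h\le(2/M)^{1/K}$, it follows that $h^K\|(V\circ G)^{(K)}\|\le Ct$. The choice of $H$ gives $\|H^{(K)}\|\le\|\tilde H^{(K)}\|+\epsilon$, so

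$$h^K\|S^{(K)}\|\le(2A_K+\epsilon)h^K+Ct\le2\tau+Ct. \tag{6}$$

Substituting (5) and (6) in (3) gives (4). ■

The last lemma shows that $\omega$ is rarely large.

**Lemma 3.4** *For $h>0$ and $0<t\le1$,*

$$P[\omega(h)>t]\le\frac{128}{t^2}\left(1+\frac t{4h}\right)^{2-Nt/4}. \tag{7}$$

PROOF: Let $X$ be binomial with parameters $N$ and $p>0$. Let $s>0$ and put $\lambda=\log(1+s/p)$. Using $1+x\le e^x$ and then comparing power series, we get

$$\big\langle e^{\pm\lambda(X-Np)}\big\rangle\le e^{Np(e^{\pm\lambda}-1\mp\lambda)}\le e^{Np\lambda(e^\lambda-1)/2}=e^{N\lambda s/2}.$$

By Markov's inequality,

$$P\big[\,|X/N-p|\ge s\,\big]\le2\,(1+s/p)^{-Ns/2}. \tag{8}$$

Take the grid $m^{-1}\mathbf Z$, where $m=\lceil 2/h+4/t\rceil\le\frac8t\big(1+\frac t{4h}\big)$. If $u^-\le u\le u^+$ and $u^-,u^+$ are adjacent grid points, then (2) gives

$$W(u^-)-\frac1m\le W(u)\le W(u^+)+\frac1m.$$

Since $2/m\le\min(h,t/2)$, the event $\omega(h)>t$ forces $|W(v+p)-W(v)|>t/2$ for some grid points $v$ and $v+p$ with $0<p\le2h$. By periodicity we may take $0\le v<1$ and $p<1$, which leaves at most $m^2$ pairs.

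For each pair, $W(v+p)-W(v)=X/N-p$, where the binomial variable $X$ counts the $u_i$ in $(v,v+p]$ modulo 1. By (8) with $s=t/2$, the probability in (7) is at most $2m^2(1+\frac t{4h})^{-Nt/4}$. The bound on $m$ completes the proof. ■

### 3.2 Convergence of the Density Estimate

We can now prove the main theorem of [6], which is the second assertion below.

**Theorem 3.5 (Uniform and $L_2$ convergence)** *Let $H$ be a smoothest interpolator with tolerance $\tau=\tau(N)\ge N^{-1/2}$, and put*

$$\rho=2^{K-1}(2A_K+\epsilon)^{1/K}(2\tau)^{1-1/K}.$$

*Then $\langle\|H'-G'\|^2\rangle_D\le\rho^2$ for all large $N$. Moreover, with probability 1, $\|H'-G'\|\le\rho$ for all large $N$.*

*In particular, let $\tau$ be given by (1), with any $\nu(N)>1$. Then for all large $N$ and every $F\in\mathcal G$,*

$$\big\langle\|H'-G'\|_F^2\big\rangle_D\le2^{2(K-1)}(2A_K+\epsilon)^{\frac2K}\left[(1+\nu(N))\sqrt{\frac{2\log\log N}{N}}+\frac2{N+1}\right]^{2-\frac2K}. \tag{9}$$

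*With probability 1, the same bound holds for $\|H'-G'\|_F^2$ itself, for all large $N$ and every $F\in\mathcal G$.*

PROOF: We may assume $\tau\le1$, because lowering a larger tolerance to 1 decreases $\rho$ and does not change the admissible functions. Set

$$t=\tau\min\Big(\frac13,\frac1{2C_0}\Big),\qquad h_0=\Big(\frac{2\tau}M\Big)^{1/K},\qquad a=\frac t{4h_0},\qquad\theta=1-2^{-K-1}.$$

Then $\rho=2^K\tau/h_0$, and

$$t\ge cN^{-1/2},\qquad a\ge cN^{-1/2+1/(2K)}. \tag{10}$$

Take $N$ large enough that $Nt\ge20$, and let $z\ge1$. If $\omega(h_0/z)\le t$, Lemma 3.3 gives

$$\|H'-G'\|\le\big(2^K-\tfrac12\big)\frac{\tau z}{h_0}=\theta\rho z.$$

Hence, by Lemma 3.4,

$$P\big[\,\|H'-G'\|>\theta\rho z\,\big]\le\frac{128}{t^2}(1+az)^{2-Nt/4}\le\frac{\delta_N}{z^3},\qquad\delta_N=\frac{128}{t^2a^3}(1+a)^{5-Nt/4}. \tag{11}$$

By (10), $\delta_N\le CN^{5/2}\exp(-cN^{1/(2K)})$ for large $N$, so $\sum\delta_N<\infty$.

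Taking $z=1$ in (11) and applying the Borel–Cantelli lemma proves the bound with probability 1. Integrating (11) gives

$$\big\langle\|H'-G'\|^2\big\rangle_D\le\theta^2\rho^2\Big(1+\int_1^\infty2z\,\frac{\delta_N}{z^3}\,dz\Big)=\theta^2\rho^2(1+2\delta_N).$$

Since $\theta<1$, this is at most $\rho^2$ for large $N$.

Finally, the tolerance (1) is at least $N^{-1/2}$ once $\log\log N\ge2$, and $2\tau=\nu(N)\sqrt{2\log\log N/N}$ is smaller than the bracket in (9). ■

**Note 1:** How large $N$ must be in (9) depends only on $K,\epsilon,A_1,\dots,A_K$. It does not depend on $\nu$, on $F$ or on the selection of $H$.

**Note 2:** The iterated logarithm in (9) comes only from the choice (1). The tolerance $\tau=N^{-1/2}$ gives mean squared error $O(N^{-(1-1/K)})$.

**Note 3:** The lower bound on $\tau$ was used only to ensure that $Nt\to\infty$ and $\sum\delta_N<\infty$. Both remain true for $\tau=L(\log N/N)^{K/(2K-1)}$, if $L$ is large enough in terms of $K,\epsilon,A_1,\dots,A_K$. Indeed, $t$ and $a$ then tend to zero and eventually exceed $1/N$, while $Nta\ge cL^{2-1/K}\log N$. The uniform error becomes $O((\log N/N)^{(K-1)/(2K-1)})$, the classical optimal uniform rate for densities with $K-1$ bounded derivatives [10].

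The $L_1$ companion of the main theorem [6, Theorem 3.12] is an immediate consequence.

**Corollary 3.6 ($L_1$ convergence)** *Under the assumptions of Theorem 3.5, for all large $N$ and every $F\in\mathcal G$,*

$$\Big\langle\int|H'(x)-G'(x)|\,F'(x)\,dx\Big\rangle_D\le\rho.$$

*With probability 1, the integral itself is at most $\rho$ for all large $N$.*

PROOF: The integral is at most $\|H'-G'\|$. Apply Theorem 3.5, together with Jensen's inequality for the expectation. ■

## References

[1] J. A. Adell, J. T. Alcalá, and C. Sangüesa. Explicit confidence bands and intervals for distribution functions and their derivatives via random Weierstrass-type operators. arXiv:2606.24345, 2026.

[2] G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

[3] K. L. Chung. An estimate concerning the Kolmogoroff limit distribution. *Transactions of the American Mathematical Society*, 67:36–50, 1949.

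[4] A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *American Mathematical Society Translations*, no. 4, 1949.

[5] E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society*, 13:43–49, 1913.

[6] M. Magdon-Ismail and A. F. Atiya. Consistent density estimation from distribution functions. Manuscript, California Institute of Technology, July 1998.

[7] M. Magdon-Ismail and A. F. Atiya. Neural networks for density estimation. In *Advances in Neural Information Processing Systems 11*, pages 522–528, 1998.

[8] T. Mildenberger. The discrepancy principle for choosing bandwidths in kernel density estimation. arXiv:1104.2190, 2011.

[9] D. Ruppert and D. B. H. Cline. Bias reduction in kernel density estimation by smoothed empirical transformations. *Annals of Statistics*, 22(1):185–210, 1994.

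[10] C. J. Stone. Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In *Recent Advances in Statistics*, pages 393–406. Academic Press, New York, 1983.

[11] W. Stute. The oscillation behavior of empirical processes. *Annals of Probability*, 10(1):86–107, 1982.

[12] J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

[13] V. N. Vapnik and A. R. Stefanyuk. Nonparametric methods for restoring the probability densities. *Avtomatika i Telemekhanika*, no. 8:38–52, 1978.
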